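# On Short Proofs for Richardson Extrapolation in Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Richardson extrapolation removes the leading error term of an algorithm, provided that the form of this term is known. Bach (2020) determined it for the Frank-Wolfe algorithm on a polytope and deduced rates of $O(1/k^2)$ after $k$ iterations. We give a short self-contained proof of this theorem. Its main step is to bound $k$ times the distance to the minimizer, and we do so with a single passage to the limit: if this quantity were unbounded, the limiting direction of the error would separate the minimizer from the relative interior of its own face. The proof needs no preliminary convergence rate, no lemma on recursive inequalities and no third derivative. We also derive the paper's results on Nesterov smoothing, at all orders and for both penalties, from one use of the implicit function theorem. In both cases the printed statement needs a correction, which we justify by a counterexample.

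## 1 Introduction

Optimization methods in machine learning return an approximation of a minimizer $x_*$, with an error governed by a number of iterations $k$ or by a regularization parameter $\lambda$. If the leading error is a fixed vector times $1/k$ or $\lambda$, it disappears from the combinations $2x_k-x_{k/2}$ and $2x_\lambda-x_{2\lambda}$ (Richardson, 1911). The cancellation is immediate, so the work lies in proving that the error has this form.

Our aim is to reduce that work for the two headline results of Bach (2020), whose February 2020 numbering we follow:

- **Frank-Wolfe algorithms on polytopes** (his Prop. 2). We take this as the main theorem, since it has the most delicate proof and started a line of later work. Section 2 states it and compares our argument with the existing ones. The full proof is Appendix A.
- **Nesterov smoothing of polyhedral functions** (his Props. 3 and 4). Section 3 and Appendix B treat these by a classical method. They are independent of the first part.

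Both proofs use only calculus and elementary convexity.

## 2 Extrapolation on the Number of Frank-Wolfe Iterations

Let $f$ be a convex function on a polytope $\mathcal K\subset\mathbb R^d$. From any $x_0\in\mathcal K$, and with ties broken arbitrarily, the Frank-Wolfe iterates are

$$
\bar x_k\in\arg\min_{y\in\mathcal K}f'(x_{k-1})^\top y,\qquad x_k=(1-\rho_k)x_{k-1}+\rho_k\bar x_k .
$$

We treat the two usual open-loop step-sizes together, by attaching a weight to each:

$$
w_k=k\ \text{ for }\ \rho_k=\frac1k,\qquad\qquad w_k=k(k+1)\ \text{ for }\ \rho_k=\frac2{k+1}.
$$

### 2.1 Asymptotic expansion

The error splits into a part transverse to the optimal face, which is known exactly, and a part along the face, which only affects $f$ at second order (see proof in Appendix A).

**Proposition 1.** *Let $f$ be convex on $\mathcal K$ and continuously differentiable around $\mathcal K$, with a unique minimizer $x_*$ on $\mathcal K$. Assume that $f$ is twice differentiable at $x_*$ with $f''(x_*)$ positive definite, and that $x_*$ is in the relative interior of the face*

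$$
\mathcal K_*=\arg\min_{y\in\mathcal K}f'(x_*)^\top y .
$$

*Let $T$ be the span of $\mathcal K_*-x_*$. For each of the two step-sizes there is a vector $\Delta$, orthogonal to $T$ for the dot-product defined by $f''(x_*)$, such that for all large $k$,*

$$
x_k=x_*+\frac{\Delta}{w_k}+r_k,\qquad r_k\in T,\qquad \|r_k\|^2=O(1/k^2). \tag{1}
$$

*Moreover, with $k$ even in the second identity,*

$$
f(x_k)-f(x_*)=\frac{\Delta^\top f'(x_*)}{w_k}+O(1/k^2),\qquad f(2x_k-x_{k/2})-f(x_*)=O(1/k^2). \tag{2}
$$

Note that: (a) the rate is thus $O(1/k^2)$ after extrapolation for $\rho_k=1/k$, and with or without extrapolation for $\rho_k=2/(k+1)$; (b) the regularity assumption is weaker than the original one, which asks for bounded third derivatives; and (c) the constraint qualification is the original one. Indeed, Bach asks that $x_*$ be in the relative interior of a face containing all minimizers of $f'(x_*)^\top y$. A linear function minimized at a relative interior point of a face is constant on it, so that face is $\mathcal K_*$.

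**Size of the remainder.** In Bach (2020, Prop. 2), the remainder $r_k$ itself is printed as $O(1/k^2)$. What his Appendix C bounds is $k^2\|r_k\|^2$, exactly as in Eq. (1), and the square is lost in the last step.

The printed form is false. It would imply $x_k-x_{k-1}=O(1/k^2)$. But $x_k-x_{k-1}=\rho_k(\bar x_k-x_{k-1})$ has exact order $1/k$ whenever the $\bar x_k$ are vertices and $x_*$ is not. For an instance satisfying all the original assumptions, take

$$
\mathcal K=[0,1]^2,\qquad f(a,b)=\tfrac12(a-\theta)^2+\tfrac12(b+1)^2,\qquad x_0=0,
$$

with $\theta\in(0,1)$ irrational. The iterates are rational, so there are no ties and every $\bar x_k$ is a vertex, while $x_*=(\theta,0)$.

The order in Eq. (1) therefore cannot be improved. When $x_*$ is a vertex, Eq. (1) gives $r_k=0$ and hence the printed form. All other claims of the original proposition are proved here as printed.

### 2.2 Comparison with earlier proofs

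Two ingredients are classical and take a few lines: $x_k$ converges to $x_*$ (Dunn and Harshbarger, 1978), and $\bar x_k$ eventually lies in $\mathcal K_*$ (see, e.g., Guélat and Marcotte, 1986). As Bach observed, they give the term $\Delta/w_k$, and we keep this part of his argument. The difficulty is the bound

$$
\|x_k-x_*\|=O(1/k). \tag{3}
$$

**Recursive inequalities.** Bach (2020, Appendices A and C) obtains Eq. (3) in five stages:

1. He establishes strong convexity near $x_*$.
2. He converts the global rate of the algorithm into a preliminary rate for the iterates.
3. He uses this rate and the third derivatives to derive a perturbed recursion for $k^2\|r_k\|^2$.
4. He solves the recursion with an inductive lemma on sequences.
5. For $\rho_k=1/k$, he repeats the argument to remove a logarithm.

Wirth, Kerdreux and Pokutta (2023) obtain non-asymptotic rates for function values from scaling inequalities and an extension of that lemma. Wirth, Peña and Pokutta (2023) make these rates affine-invariant through growth properties.

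**Perceptron cycling.** For a squared distance to a point of $\mathcal K$ and $\rho_k=1/k$, the algorithm is herding (Bach et al., 2012). Eq. (3) then follows from a drift estimate in the interior case (Chen et al., 2010), and in general from the perceptron cycling theorem (Block and Levin, 1970; Gelfand et al., 2010).

The closest recent work is by Harks (2026b), who proves Eq. (3) for monotone variational inequalities with vertex oracles, without the constraint qualification. He too needs no preliminary rate and no third derivative. He reduces the iteration to a weighted approximate perceptron recursion, applies a robust cycling theorem proved separately (Harks, 2026a), and absorbs the Taylor remainder with a further lemma. The cycling bound is easier in our symmetric, relative-interior setting, but the reduction and the absorption are still needed.

**Limiting direction.** All these proofs show quantitatively that a large error is pushed back. We use the same phenomenon but do not quantify it. Suppose that $k\|x_k-x_*\|$ is unbounded, and look only at the steps where it sets a new record. Along a subsequence, the direction of $x_k-x_*$ tends to a unit vector $e\in T$, and $\bar x_{k+1}-x_*$ tends to some $v$.

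A record step does not move inwards, so $e^\top v\geqslant0$. By the definition of the algorithm, $v$ minimizes $e^\top y$ over $\mathcal K_*-x_*$. This set contains a small negative multiple of $e$, a contradiction.

This replaces all five stages above, for both step-sizes. The Taylor remainder and the transverse term vanish in the limit, so they never have to be tracked. Normalizing an unbounded sequence is a standard device (see, e.g., Auslender and Teboulle, 2003); our contribution is to notice that, applied at record times, it proves Eq. (3) outright. Like the original statement, and unlike the non-asymptotic results above, the proof gives no explicit constants.

## 3 Extrapolation on the Smoothing Parameter

Now let $f=h+g$ on $\mathbb R^d$, with $h$ convex and $g(x)=\max_{1\leqslant i\leqslant n}(Ax-b)_i$. Writing $\Sigma$ for the probability simplex in $\mathbb R^n$, the smoothing of Nesterov (2005) is

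$$
g_\lambda(x)=\max_{\eta\in\Sigma}\ \eta^\top(Ax-b)-\lambda\sum_{i=1}^n\psi(\eta_i),
$$

with the quadratic penalty $\psi(u)=u^2/2$ or the entropic penalty $\psi(u)=u\log u-u$. For a minimizer $x_\lambda$ of $h+g_\lambda$, the $m$-step extrapolation is

$$
x_\lambda^{(m)}=\sum_{i=1}^{m+1}(-1)^{i-1}\binom{m+1}{i}x_{i\lambda}.
$$

One statement covers all orders (see proof in Appendix B).

**Proposition 2.** *Let $h$ be $(m+2)$-times differentiable, with $m\geqslant1$, and let $x_*$ minimize $f$, with $H=h''(x_*)$ positive definite. Let $I$ be the set of indices attaining the maximum in $g(x_*)$. Assume that the rows of $A_I$ are linearly independent, and that $h'(x_*)+A^\top\eta_*=0$ for some $\eta_*\in\Sigma$ with support exactly $I$. Then $x_\lambda$ exists and is unique for small $\lambda>0$, and*

$$
x_\lambda=x_*+\lambda\Delta+O(\lambda^2),\qquad f(x_\lambda^{(m)})=f(x_*)+O(\lambda^{m+1}).
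$$

*With $M=A_IH^{-1}A_I^\top$ and $p=(\psi'(\eta_{*,i}))_{i\in I}$, the first-order term is*

$$
\Delta=H^{-1}A_I^\top M^{-1}(p+\tau\mathbf 1),\qquad \tau=-\frac{\mathbf 1^\top M^{-1}p}{\mathbf 1^\top M^{-1}\mathbf 1}. \tag{4}
$$

Note that: (a) Bach's Prop. 4 prints $x_\lambda$ where $x_\lambda^{(m)}$ is meant, and (b) his Prop. 3 gives Eq. (4) with $\tau=0$, omitting the multiplier of the constraint $\mathbf 1^\top\eta=1$. This multiplier is needed. For $n=1$, the difference $g_\lambda-g$ is constant in $x$, so $\Delta=0$, whereas $\tau=0$ gives a non-zero vector for the quadratic penalty.

**Comparison with earlier proofs.** The original proof goes through the Fenchel conjugate of $h$. It improves a preliminary $O(\sqrt\lambda)$ bound separately for each penalty, and invokes the implicit function theorem for the higher orders. We apply that theorem once, to the primal-dual conditions. This is the classical method for penalty trajectories (Fiacco and McCormick, 1968; see Cominetti and Dussault, 1994, for exponential penalties), and we claim no novelty for it.

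## 4 Conclusion

The $O(1/k^2)$ rates for Frank-Wolfe algorithms and their extrapolation follow from convergence, identification of the optimal face, and one limiting direction. Two questions remain: (1) whether an equally short argument applies when $x_*$ is on the relative boundary of $\mathcal K_*$, where Eq. (3) still holds (Harks, 2026b) but one direction no longer gives a contradiction, and (2) whether the method extends to non-polyhedral sets, where the face need not be identified in finite time.

## A Proof of Prop. 1 (Frank-Wolfe)

**Notation.** The algorithm commutes with affine changes of variables, so we may assume that $x_*=0$, that $f(0)=0$, and that $f''(0)$ is the identity. Let $c=f'(0)$. Then $c^\top y\geqslant0$ on $\mathcal K$, with equality exactly on $\mathcal K_*$. In particular, $c$ is orthogonal to $T$.

Write $v_k=\bar x_{k+1}$ and $\rho_{k+1}=\ell/(k+\ell)$, with $\ell\in\{1,2\}$. The algorithm reads

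$$
(k+\ell)\,x_{k+1}=kx_k+\ell v_k,\qquad f'(x_k)^\top(y-v_k)\geqslant0\quad\text{for all }y\in\mathcal K. \tag{5}
$$

**Convergence and the vector $\Delta$.** By Eq. (5) with $y=0$, and by convexity,

$$
f'(x_k)^\top(v_k-x_k)\leqslant-f'(x_k)^\top x_k\leqslant-f(x_k).
$$

Since $f'$ is uniformly continuous on $\mathcal K$, this gives $f(x_{k+1})\leqslant(1-\rho_{k+1})f(x_k)+o(1/k)$, and hence $(k+1)f(x_{k+1})\leqslant kf(x_k)+o(1)$. Summing, we get $f(x_k)\to0$. By compactness and uniqueness of the minimizer, $x_k\to0$.

For large $k$, each of the finitely many vertices $y\notin\mathcal K_*$ therefore has $f'(x_k)^\top y>0$, so it does worse than $0\in\mathcal K$ in the linear minimization. As $v_k$ is a convex combination of minimizing vertices, $v_k\in\mathcal K_*$.

The weights satisfy $w_{k+1}(1-\rho_{k+1})=w_k$, so $w_{k+1}x_{k+1}-w_kx_k$ is a multiple of $v_k\in T$. The component of $w_kx_k$ orthogonal to $T$ is thus eventually a constant $\Delta$:

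$$
r_k=x_k-\Delta/w_k\in T\quad\text{for all large }k. \tag{6}
$$

**Boundedness of $kx_k$.** Suppose that $k\|x_k\|$ is unbounded. Keep only the infinitely many $k$ for which $(k+1)\|x_{k+1}\|$ exceeds all earlier values. For these, Eq. (5) gives

$$
\|kx_k+\ell v_k\|\ \geqslant\ (k+1)\|x_{k+1}\|\ >\ \|kx_k\|. \tag{7}
$$

The middle term tends to infinity. So does $\|kx_k\|$, because $v_k$ is bounded. Along a further subsequence, $x_k/\|x_k\|$ tends to a unit vector $e$, and $v_k$ tends to some $v$. Then:

- $e\in T$, because by Eq. (6) the distance from $kx_k$ to $T$ is at most $\|\Delta\|$, while $\|kx_k\|\to\infty$.
- $e^\top v\geqslant0$, because squaring Eq. (7) gives $2(kx_k)^\top v_k+\ell\|v_k\|^2>0$, which we divide by $\|kx_k\|$.
- $e^\top(y-v)\geqslant0$ for every $y\in\mathcal K_*$. Indeed, $c^\top(y-v_k)=0$, so Eq. (5) gives $(f'(x_k)-c)^\top(y-v_k)\geqslant0$, and $(f'(x_k)-c)/\|x_k\|\to f''(0)e=e$.

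Adding the last two inequalities gives $e^\top y\geqslant0$ on $\mathcal K_*$. But $e\in T$ and $0$ is in the relative interior of $\mathcal K_*$, so $-\varepsilon e\in\mathcal K_*$ for some $\varepsilon>0$. This is a contradiction. Hence $x_k=O(1/k)$, which together with Eq. (6) proves Eq. (1).

**Function values.** Near $0$ we have $f(x)=c^\top x+O(\|x\|^2)$, and Eq. (6) gives $c^\top x_k=c^\top\Delta/w_k$. Both $x_k$ and $2x_k-x_{k/2}$ are $O(1/k)$, so

$$
f(x_k)=\frac{c^\top\Delta}{w_k}+O(1/k^2),\qquad f(2x_k-x_{k/2})=\Big(\frac2{w_k}-\frac1{w_{k/2}}\Big)c^\top\Delta+O(1/k^2).
$$

The bracket is zero for $w_k=k$ and is $O(1/k^2)$ for $w_k=k(k+1)$. This proves Eq. (2). ∎

## B Proof of Prop. 2 (Nesterov smoothing)

**One system for both penalties.** We define a function $E(s,\lambda)$ for $s<0$ and $\lambda\in\mathbb R$. For the quadratic penalty, $E=0$. For the entropic penalty, $E=e^{s/\lambda}$ if $\lambda>0$, and $E=0$ otherwise. In both cases $E$ is $C^\infty$, and all its derivatives vanish at $\lambda=0$.

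With unknowns $(x,\eta,t)\in\mathbb R^d\times\mathbb R^n\times\mathbb R$ and the notation $s_i=(Ax-b)_i-t$, consider

$$
h'(x)+A^\top\eta=0,\qquad \mathbf 1^\top\eta=1,\qquad s_i=\lambda\psi'(\eta_i)\ \ (i\in I),\qquad \eta_i=E(s_i,\lambda)\ \ (i\notin I). \tag{8}
$$

At $\lambda=0$, the point $(x_*,\eta_*,g(x_*))$ is a solution. Near it, $\eta_i>0$ for $i\in I$ and $s_i<0$ for $i\notin I$, so the system is $(m+1)$-times differentiable.

Take a solution in this neighborhood with $\lambda>0$. The last three groups of equations, together with these signs, are the optimality conditions of the concave problem defining $g_\lambda(x)$, with multiplier $t$. Hence $g_\lambda'(x)=A^\top\eta$, and the first equation says that $x$ minimizes the convex function $h+g_\lambda$. It is the only minimizer, because $h''$ is positive definite near $x_*$.

**Invertibility of the Jacobian.** At the solution for $\lambda=0$, a vector $(\dot x,\dot\eta,\dot t)$ in the kernel of the Jacobian with respect to $(x,\eta,t)$ has $\dot\eta_i=0$ for $i\notin I$, and

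$$
H\dot x+A_I^\top\dot\eta_I=0,\qquad \mathbf 1^\top\dot\eta_I=0,\qquad A_I\dot x-\dot t\,\mathbf 1=0. \tag{9}
$$

Then $\dot x^\top H\dot x=-\dot t\,\mathbf 1^\top\dot\eta_I=0$. So $\dot x=0$, then $\dot t=0$, and finally $\dot\eta_I=0$ by independence of the rows. By the implicit function theorem, $x_\lambda$ extends to an $(m+1)$-times differentiable function of $\lambda$ around $0$.

**Expansions.** Taylor's formula gives $x_\lambda=P(\lambda)+O(\lambda^{m+1})$, where $P$ is a polynomial of degree at most $m$ with $P(0)=x_*$. The $(m+1)$-th finite difference of $P$ vanishes:

$$
\sum_{i=0}^{m+1}(-1)^i\binom{m+1}{i}P(i\lambda)=0.
$$

Thus $x_\lambda^{(m)}=x_*+O(\lambda^{m+1})$, and the bound on function values follows because $f$ is locally Lipschitz.

Finally, differentiating Eq. (8) at $\lambda=0$ gives Eq. (9) with $p$ as its last right-hand side. Hence $\dot\eta_I=-M^{-1}(p+\dot t\,\mathbf 1)$, the condition $\mathbf 1^\top\dot\eta_I=0$ forces $\dot t=\tau$, and $\Delta=\dot x=-H^{-1}A_I^\top\dot\eta_I$ is Eq. (4). ∎
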